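# Adversarial Wiretap Channel with Limited Public Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adversarial wiretap channel, Eve reads at most a fraction $\rho_r$ of Alice's codeword, adds errors to at most a fraction $\rho_w$, and touches at most a fraction $\rho<1$ in all. Wang and Safavi-Naini showed that public discussion gives secrecy rate $1-\rho$ over large alphabets, and that Bob must speak if $\rho_r+\rho_w\ge1$. We ask how much he must say when Alice's public messages remain free.

For large alphabets and vanishing decoding error, we determine the perfect secrecy capacity when Bob sends $\beta$ bits per channel symbol. For one invocation of the channel and $\rho_r,\rho_w\ge1/2$, it is $\max\{0,1-\rho-h^{-1}(1-\beta)\}$ for $0\le\beta\le1$, where $h$ is binary entropy. It is therefore zero up to $\beta=1-h(\rho)$. With statistical secrecy every $\beta>0$ gives a positive rate, and we determine that capacity too when $\rho_r=\rho$.

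For fixed length $N$, growing alphabet, and leakage and error tending to zero, the least number of possible replies by Bob is the chromatic number of an explicit graph. If Eve reads exactly $t$ symbols, $N/2\le t<N$, and alters precisely these, it is a Kneser graph and the number is $2t-N+2$. We apply the results to secure message transmission over one-way wires.

## 1 Introduction

Wyner's wiretap channel [1] obtains secrecy from the difference between what the receiver and the eavesdropper observe. Ozarow and Wyner [2] let the eavesdropper choose the symbols that she sees. In the adversarial wiretap (AWTP) channel [3] she also chooses symbols to corrupt, and the secrecy capacity over large alphabets is $1-\rho_r-\rho_w$ when this is positive.

Wang and Safavi-Naini [4] added an authenticated public discussion (PD) channel and kept the AWTP channel one-way, from Alice to Bob. The capacity becomes $1-\rho$, where $\rho$ measures the union of the read and write sets.

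**Motivation.** In this model the PD channel is Bob's only way of reaching Alice, and the gain over $1-\rho_r-\rho_w$ depends on his using it. The bounds in [4] count his messages but not their length. Their protocol has him send two field elements per channel symbol, or $\Omega(N\log N)$ bits for length $N$. The one-way assumption is motivated in [4] by senders such as base stations, and in that setting the receiver's bits are the scarce ones. We ask what rate a given number of them can buy, and how few allow any secure communication.

### 1.1 Our work

**Model and Definitions.** The *feedback size* $K$ of a protocol is the number of possible sequences of Bob's messages. Its *feedback rate* is $\frac1N\log K$, in bits per symbol. Alice's public messages and the number of PD rounds are unrestricted. Capacities are taken as the length and the alphabet grow and the decoding error vanishes.

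**Bounds.** Let $D_w(\beta)$ be the distortion-rate function of a Bernoulli($w$) source under Hamming distortion. With perfect secrecy and one invocation of the AWTP channel, the capacity at feedback rate $\beta$ is
$$\mathsf C^0(\beta)=\inf_{0\le w\le\rho_w}\max\{0,\ 1-\rho_r-w,\ 1-\rho-D_w(\beta)\}.$$
In the last term Bob describes the corrupted set approximately, and each misdescribed position costs one message symbol. If $o(N)$ invocations are allowed, each with its own adversarial budget, the maximum is replaced by its concave envelope in $\beta$.

Statistical secrecy behaves differently. Its capacity is positive for all $\beta>0$, and for $\rho_r=\rho$ we determine it exactly. For example, take $\rho_r=\rho_w=\rho=0.9$ and one invocation. Perfect secrecy has capacity zero until Bob sends about $0.531$ bits per symbol, while statistical secrecy has no such threshold.

For fixed $N$ we consider an arbitrary family of read and write sets. As the alphabet grows and leakage and error tend to zero, the least feedback size is the chromatic number of a *conflict graph*. This holds even for a one-bit message.

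All the bounds come from one observation. Suppose Alice's view is consistent with two different attacks. Then the symbols that reach Bob intact under the first may be symbols that Eve has read under the second.

**Construction.** Protocols with four message rounds meet the bounds. (With several invocations, the first round consists of all of them.) The protocols are not claimed to be computationally efficient.

### 1.2 Relation with SMT-PD

In secure message transmission with public discussion (SMT-PD), Eve controls up to $t=\rho N$ of $N$ wires. Suppose that the wires are one-way and $\rho>1/2$. We show that a perfectly private protocol with vanishing error and $\beta N$ bits of feedback, $\beta<1-h(\rho)$, carries at most $2N+O(1)$ message bits, however much is sent on the wires. Any $\beta>1-h(\rho)$ gives a positive rate.

### 1.3 Related Work

Public discussion was introduced by Maurer [5] and by Ahlswede and Csiszár [6]. Secure message transmission is due to Dolev et al. [7], and its version with a public channel was studied in [8, 9]. Garay, Givens and Ostrovsky [10] made the public communication logarithmic in the message length and bounded the communication on the wires. Shi et al. [11], Koshiba and Sawada [12], and [4] bound the number and direction of public messages. These are the closest lower bounds that we know, and they do not quantify Bob's communication.

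Czap et al. [13] treat random erasures when the receiver reports the whole erasure pattern. Zhang et al. [14] treat read and write adversaries when the sender observes the received symbols. Liu, Cuff and Verdú [15] study rate-limited interaction for key generation from memoryless sources.

We use several known ideas. Guessing attacks on perfect privacy with feedback appear in Yang and Desmedt [16]. Colourings describe optimal messages in the zero-error problems of Witsenhausen [17] and Orlitsky [18]. Our couplings are built one coordinate at a time, following Marton [19], and the first of them is an entropy form of Kleitman's diameter bound [20]. The construction combines the masked hash test of [4, 11] with covering codes [21] and standard secret sharing [22, 23].

### 1.4 Organization

Sections 2 and 3 define the channel and the protocols. Section 4 proves the bounds and Section 5 gives matching protocols. Section 6 treats SMT-PD and Section 7 lists open problems. The lemmas are proved in the appendices.

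## 2 Preliminaries

Logarithms are in base two, $z^+=\max\{z,0\}$, and $h^{-1}$ takes values in $[0,1/2]$. For $W\subseteq[N]$ we write $\overline W=[N]\setminus W$ and $W_{<i}=W\cap[i-1]$. The restriction of a vector $x$ to a set $G$ is $x_G$.

Consider a binary channel that outputs 1 with probability $u_0$ on input 0, and with probability $u_1$ on input 1. For a Bernoulli($w$) input its mutual information is
$$I_w(u_0,u_1)=h\big((1-w)u_0+wu_1\big)-(1-w)h(u_0)-wh(u_1).$$
This function is continuous, and it is convex in $(u_0,u_1)$. Shannon's distortion-rate formula [21] states that
$$D_w(\beta):=\min\{(1-w)(1-u_0)+wu_1:\ I_w(u_0,u_1)\le\beta\}=h^{-1}\big((h(w)-\beta)^+\big).\tag{1}$$

### 2.1 Channel Models

The alphabet $\Sigma$ is an abelian group of size $q$.

**Definition 1.** An *adversary structure* $\mathcal A$ is a family of pairs $(R,W)$ of subsets of $[N]$ with $R\cup W\ne[N]$. While Alice sends $x\in\Sigma^N$, Eve adaptively reads a set $R$ of positions and chooses an error vector $e$, subject to $(R,\operatorname{supp}e)\in\mathcal A$. Bob receives $y=x+e$. The structure is *hereditary* if $(R,W)\in\mathcal A$ implies $(R,W_0)\in\mathcal A$ for all $W_0\subseteq W$.

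**Definition 2.** Let $0<\rho_r,\rho_w\le\rho<1$ and $\rho\le\rho_r+\rho_w$. The $(\rho_r,\rho_w,\rho)$-AWTP channel is given by the hereditary structure
$$|R|\le\rho_rN,\qquad |W|\le\rho_wN,\qquad |R\cup W|\le\rho N.$$
With $\ell$ *invocations*, $[N]$ is divided in advance into blocks $B_1,\dots,B_\ell$. The blocks are sent one after another, and the three fractional bounds apply within each block.

The budgets are upper bounds, as in [24]. The definition in [4] prescribes exact sizes, and we return to it in Corollary 2. The PD channel is two-way and authenticated, and Eve reads all of it.

## 3 AWTP-PD Protocols with Limited Feedback

Alice holds $m\in\mathcal M$, and both parties have private coins. The order of the transmissions and their message spaces are fixed in advance. Public messages may come before, between or after the AWTP transmissions.

**Definition 3.** A protocol is an *$(\epsilon,\delta)$-protocol* if the following hold for every Eve.

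1. *Secrecy:* her views for any two messages are within statistical distance $\epsilon$.
2. *Reliability:* for every message, Bob errs with probability at most $\delta$.

Its *rate* is $\log|\mathcal M|/(N\log q)$. Its *feedback size* $K$ is the product of the sizes of Bob's message spaces.

**Definition 4.** Consider protocol families with $N,q\to\infty$, $\delta\to0$ and $\limsup\frac1N\log K\le\beta$. The supremum of their limiting rates is denoted by

- $\mathsf C^0(\beta)$, if $\epsilon=0$ and $\ell=1$;
- $\mathsf C^0_{\rm multi}(\beta)$, if $\epsilon=0$ and $\ell=o(N)$;
- $\mathsf C^{\rm stat}(\beta)$, if $\epsilon\to0$ and $\ell=1$.

The capacities will be expressed through
$$F_w(\beta)=\max\{0,\ 1-\rho_r-w,\ 1-\rho-D_w(\beta)\},$$
$$\hat F_w(\beta)=\max\{\mathbb E F_w(b):\ b\text{ a random variable in }[0,1],\ \mathbb Eb\le\beta\},$$
$$\Phi_w(\beta)=\max\{(1-\rho)u_0-wu_1:\ I_w(u_0,u_1)\le\beta\}.$$
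The function $\hat F_w$ is the concave envelope of $F_w$. It is continuous, and a two-valued $b$ attains the maximum. By compactness, $\Phi_w(\beta)$ is upper semicontinuous in $(w,\beta)$. All infima over $w$ below are over $[0,\rho_w]$.

## 4 Bounds on Protocols with Limited Feedback

*Notations.* The message $M$ is uniform, and $\omega$ consists of $M$ and Alice's coins. The sequence of Bob's messages is $J$, and Alice's view is $V=(\omega,J)$. The view determines the codeword $x=x(\omega,J)$ and the public transcript $\tau=\tau(\omega,J)$, which includes $J$.

The adversary $\mathsf{Adv}(R,W)$ reads $R$ and adds independent uniform errors on $W$. This is allowed whenever $\mathcal A$ is hereditary and $(R,W)\in\mathcal A$.

**Lemma 1.** *For each $W$ there are functions $g_W$, with values in $[0,1]$, and $\phi_W$ such that the following hold against $\mathsf{Adv}(R,W)$.*

1. *$\Pr[J=j\mid\omega]=g_W\big(x_{\overline W}(\omega,j),\tau(\omega,j)\big)$. In particular, the law of $V$ does not depend on $R$.*
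2. *$\Pr[\phi_W(x_{\overline W},\tau)\ne M]$ is at most Bob's error probability.*

We will draw $(R,W)$ at random, independently of $\omega$, and run $\mathsf{Adv}(R,W)$. Then
$$I(V;W)=I(J;W\mid\omega)\le\log K.\tag{2}$$
A *twin* is a pair $(R',W')$, on the same probability space, such that $(V,R',W')$ has the same law as $(V,R,W)$.

**Lemma 2.** *Consider an $(\epsilon,\delta)$-protocol for a hereditary $\mathcal A$, and let $\eta=\Pr[(R,W)\notin\mathcal A]$. For every twin and every $k\ge0$,*
$$\Pr\big[|\overline W\setminus R'|\le k\big]\le\delta+\epsilon+2\eta+2^Nq^k/|\mathcal M|.\tag{3}$$
*If $\epsilon=\eta=0$, then also*
$$\Pr\big[\exists R^*:\ (R^*,W')\in\mathcal A,\ |\overline W\setminus R^*|\le k\big]\le\delta+4^Nq^k/|\mathcal M|.\tag{4}$$

Proofs are in Appendix A. In (4) the read set may be chosen with hindsight. This is what separates perfect from statistical secrecy.

### 4.1 Upper Bound on Rate with Perfect Secrecy

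**Theorem 1.** *For every $(\rho_r,\rho_w,\rho)$-AWTP channel and every $\beta\ge0$,*
$$\mathsf C^0(\beta)\le\inf_wF_w(\beta),\qquad \mathsf C^0_{\rm multi}(\beta)\le\inf_w\hat F_w(\beta).$$

*Proof.* Fix $w\le\rho_w$ and $0<\xi<1$, and let $n_c=|B_c|$. We build a twin whose write set is far from $W$, choose a read set for it, and apply (4).

**Step 1.** Let $R=\emptyset$, and let $W$ be uniform subject to $|W\cap B_c|=\lfloor wn_c\rfloor$ for all $c$. Since $\ell=o(N)$, we have $\sum_c\log(n_c+1)=o(N)$, so $H(W)\ge Nh(w)-o(N)$. Put $p_i=\Pr[i\in W\mid V,W_{<i}]$. By (2),
$$\sum_i\mathbb E\,h(p_i)=H(W\mid V)\ge N(h(w)-\beta)-o(N).\tag{5}$$

Given $V$, generate $W$ and $W'$ together, one position at a time. Let $p_i'$ be the same function of $(V,W'_{<i})$ as $p_i$ is of $(V,W_{<i})$. Draw a fresh uniform $\theta_i\in[0,1]$. Put $i$ in $W$ if $\theta_i<p_i$, and put $i$ in $W'$ if $\theta_i>1-p_i'$. Each set has the correct conditional law, so $(\emptyset,W')$ is a twin. Writing $\bar p=\min\{p,1-p\}$, we have
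$$\Pr[i\in W\triangle W'\mid\text{past}]=\min\{p_i+p_i',\,2-p_i-p_i'\}\ge\bar p_i+\bar p_i'.$$

Let $Z_c$ and $Z_c'$ be the averages of $\bar p_i$ and $\bar p_i'$ over $B_c$. They have the same law. Let $\Delta_c=|(W'\setminus W)\cap B_c|$. The two sets have equal size in $B_c$, so $\Delta_c=\frac12|(W\triangle W')\cap B_c|$.

A sum of $n$ indicators differs from the sum of their conditional probabilities by at most $\sqrt n/2$ in expected absolute value, because martingale differences are orthogonal. Apply this to the events $i\in W\triangle W'$, and then to the events $i\in W$. We obtain
$$\mathbb E\Big(\frac{Z_c+Z_c'}2-\frac{\Delta_c}{n_c}\Big)^+\le\frac1{\sqrt{n_c}},\qquad \mathbb E(Z_c-\bar w)^+\le\frac2{\sqrt{n_c}}.\tag{6}$$
The second bound also uses that $Z_c$ is at most both the average of $p_i$ and the average of $1-p_i$ over $B_c$.

Let $Z=Z_c$, where block $c$ is chosen independently with probability $n_c/N$. The errors in (6) average to $O(\sqrt{\ell/N})=o(1)$. Concavity of $h$ and (5) give
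$$\mathbb E\,h(Z)\ge h(w)-\beta-o(1).\tag{7}$$

**Step 2.** We choose $R^*\subseteq\overline W$ block by block. In $B_c$, take the $\Delta_c$ positions of $\overline W\cap W'$. Add as many further positions of $\overline W$ as possible, up to $\lfloor\rho n_c\rfloor-\lfloor wn_c\rfloor$. If more than $\lfloor\rho_rn_c\rfloor$ positions have been taken, discard the excess. Then $(R^*,W')\in\mathcal A$, and $\kappa=|\overline W\setminus R^*|$ satisfies
$$\kappa=\sum_c\max\big\{0,\ n_c-\lfloor wn_c\rfloor-\lfloor\rho_rn_c\rfloor,\ n_c-\lfloor\rho n_c\rfloor-\Delta_c\big\}.\tag{8}$$
Define $\psi(z)=\max\{0,1-\rho_r-w,1-\rho-z\}$, so that $F_w(b)=\psi(D_w(b))$. The function $\psi$ is convex, nonincreasing and 1-Lipschitz. By (8),
$$\kappa\le\sum_cn_c\,\psi(\Delta_c/n_c)+2\ell.$$

**Step 3.** Suppose first that $\ell=1$. By (6), (7) and concavity of $h$,
$$\mathbb E\Delta_1/N\ge\mathbb EZ-o(1)\ge D_w(\beta)-o(1).$$
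Since $\Delta_1\le N$, for large $N$ we have
$$\Pr\big[\Delta_1\ge N(D_w(\beta)-\xi)\big]\ge\xi/3.\tag{9}$$
On this event $\kappa\le k$, where $k=N(F_w(\beta)+\xi)+2$.

Now let $\ell=o(N)$ be arbitrary. By (6) and the properties of $\psi$,
$$\mathbb E\kappa/N\le\mathbb E\psi(Z)+o(1).$$
Put $\tilde Z=\min\{Z,\bar w\}$ and $b=h(w)-h(\tilde Z)\in[0,1]$. Then $D_w(b)=\tilde Z$, so $\psi(Z)\le F_w(b)$. By (6), $\mathbb E(Z-\tilde Z)=o(1)$. Hence (7) and uniform continuity of $h$ give $\mathbb Eb\le\beta+o(1)$, and so
$$\mathbb E\kappa/N\le\hat F_w(\beta)+o(1).$$
By Markov's inequality, for large $N$ we have $\kappa\le k$ with probability at least $\xi/3$, now with $k=N(\hat F_w(\beta)+\xi)$.

In both cases (4) gives $\xi/3\le\delta+4^Nq^k/|\mathcal M|$. As $\delta\to0$, this yields
$$\log|\mathcal M|\le k\log q+2N+O(\log(1/\xi)).\tag{10}$$
Divide by $N\log q$, let $N,q\to\infty$, and then let $\xi\to0$. ∎

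### 4.2 Upper Bound on Rate with Statistical Secrecy

**Theorem 2.** *If $\rho_r=\rho$, then $\mathsf C^{\rm stat}(\beta)\le\inf_w\Phi_w(\beta)$.*

*Proof.* By upper semicontinuity it suffices to treat $0<w<\rho_w$. Fix $d$ with $1-\rho<d<1-w$, and put $\lambda=d/(1-w)$.

**Step 1.** Each position is, independently, written and read with probability $w$, untouched with probability $d$, and read only otherwise. Then $\eta\to0$. By Lemma 1, given $(V,W)$, each position of $\overline W$ is unread independently with probability $\lambda$.

Put $a_i=\Pr[i\notin W\mid V,W_{<i}]$, and let $a_i'$ be the same function of $(V,W'_{<i})$. Given $V$, generate $W$ and a twin using fresh uniform $\theta_i\in[0,1]$. Put $i\notin W$ if and only if $\theta_i>1-a_i$. In the twin, position $i$ is

- untouched, if $\theta_i<\lambda a_i'$;
- read only, if $\lambda a_i'\le\theta_i<a_i'$;
- written and read, otherwise.

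With $a^*=1/(1+\lambda)$ we have
$$\Pr[i\in\overline W\setminus R'\mid\text{past}]=(a_i+\lambda a_i'-1)^+\le(a_i-a^*)^++\lambda(a_i'-a^*)^+.$$
Since $a_i$ and $a_i'$ have the same law,
$$\Pr[i\in\overline W\setminus R']\le(1+\lambda)\,\mathbb E(a_i-a^*)^+=\mathbb E\big(\lambda a_i-(1-a_i)\big)^+.\tag{11}$$

**Step 2.** Let $u_{0,i}$ and $u_{1,i}$ be the probabilities of the event $a_i>a^*$, given $i\notin W$ and given $i\in W$ respectively. The right side of (11) equals
$$\lambda\Pr[a_i>a^*,\,i\notin W]-\Pr[a_i>a^*,\,i\in W]=d\,u_{0,i}-w\,u_{1,i}.$$
The event $a_i>a^*$ is determined by $(V,W_{<i})$, and the coordinates of $W$ are independent. Therefore
$$\sum_iI_w(u_{0,i},u_{1,i})\le\sum_iI\big(\mathbf 1_{i\in W};V,W_{<i}\big)=I(W;V)\le\log K.$$
Average the pairs $(u_{0,i},u_{1,i})$ over $i$. Convexity of $I_w$ and upper semicontinuity of $\Phi_w$ give
$$\mathbb E|\overline W\setminus R'|\le N(A+o(1)),\qquad A=\Phi_w(\beta)+d-(1-\rho)\le1.$$

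**Step 3.** Fix $0<\xi<1$ and let $k=N(A+\xi)$. By Markov's inequality, the left side of (3) is at least $\xi/3$ for large $N$. Since $\delta,\epsilon,\eta\to0$, the limiting rate is at most $A+\xi$. Let $\xi\to0$ and $d\to1-\rho$. ∎

### 4.3 Lower Bound on Feedback Size

We now fix $N$ and allow any adversary structure.

**Definition 5.** The vertices of the *conflict graph* $\Gamma(\mathcal A)$ are the write sets that occur in $\mathcal A$. Two vertices $W,W'$ are adjacent if $\overline W\subseteq R'$ for some $(R',W')\in\mathcal A$, or if this holds with their roles exchanged. The chromatic number of the graph is denoted by $\chi(\mathcal A)$.

The graph has no loops, because $R\cup W\ne[N]$ for all pairs in $\mathcal A$.

**Theorem 3.** *Consider an $(\epsilon,\delta)$-protocol with $|\mathcal M|\ge2$ and $K<\chi(\mathcal A)$. If $\mathcal A$ is hereditary, then*
$$\epsilon+\sqrt{8K\delta}\ge4^{-N}.$$
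*For arbitrary $\mathcal A$, the same holds with $\epsilon+2N/q$ and $\delta+N/q$ in place of $\epsilon$ and $\delta$.*

*Proof.* We use only secrecy and reliability against $\mathsf{Adv}(R,W)$ for $(R,W)\in\mathcal A$. Uniform errors on $W$ are within statistical distance $N/q$ of uniform nonzero errors, which are always allowed. So the second statement follows from the proof of the first.

**Step 1.** Restrict $M$ to two messages, $0$ and $1$. Draw $\omega$ once. For each vertex $W$, run the protocol with this $\omega$, uniform errors on $W$, and fresh coins for Bob. Let $J_W$ be Bob's sequence in that run.

The map $W\mapsto J_W$ uses at most $K<\chi(\mathcal A)$ colours, so it always has a monochromatic edge. There are fewer than $4^N$ edges. Hence some fixed edge satisfies
$$\Pr[J_W=J_{W'}]\ge4^{-N}.$$
Name its ends so that $\overline W\subseteq R'$ for some $(R',W')\in\mathcal A$.

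**Step 2.** For each possible sequence $j$, let $A_j=(x_{\overline W}(\omega,j),\tau(\omega,j))$. Define
$$\nu(m,a)=\sum_j\Pr[M=m,\ A_j=a].$$
The total mass of $\nu$ is $K$. Fix $\zeta>0$, and call $a$ *decisive* if $\min_m\nu(m,a)\le\zeta\sum_m\nu(m,a)$.

By Lemma 1, $\Pr[M=m,A_{J_W}=a]=\nu(m,a)g_W(a)$, and $M$ can be estimated from $A_{J_W}$ with error at most $\delta$. Thus
$$\delta\ge\sum_ag_W(a)\min_m\nu(m,a)\ge\zeta\Pr[A_{J_W}\text{ is not decisive}].$$

For the other run, put $P(m,a)=\Pr[M=m,A_{J_{W'}}=a]$. Then $P(m,a)\le\nu(m,a)$. The adversary $\mathsf{Adv}(R',W')$ sees $A_{J_{W'}}$, so $\sum_a|P(0,a)-P(1,a)|\le\epsilon$. It follows that
$$\Pr[A_{J_{W'}}\text{ is decisive}]\le\epsilon+2\sum_{a\text{ decisive}}\min_mP(m,a)\le\epsilon+2\zeta K.$$

**Step 3.** If $J_W=J_{W'}$, then $A_{J_W}=A_{J_{W'}}$, so one of the two events just bounded occurs. Hence
$$4^{-N}\le\delta/\zeta+\epsilon+2\zeta K.$$
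Taking the infimum over $\zeta$ proves the theorem. ∎

## 5 Optimal Protocols

Bob first locates the errors and then names a set $U$ of positions for Alice to use. To save feedback, he chooses $U$ from a small family.

### 5.1 Covering Families

**Lemma 3.** *Let $0\le v\le n$ and $u_0,u_1\in[0,1]$. There is a family of at most $2^{n(I_{v/n}(u_0,u_1)+o(1))}$ subsets of $[n]$ such that every $v$-set $W$ has a member $U$ with*
$$|U\setminus W|=\lfloor u_0(n-v)\rfloor,\qquad |U\cap W|=\lfloor u_1v\rfloor.$$
*The $o(1)$ is uniform in $v,u_0,u_1$.*

This is the binary type covering lemma [21]. Appendix B recalls the proof. Choosing $(u_0,u_1)$ optimally in (1) gives a family of size $2^{n(\beta+o(1))}$ that always contains a set $U$ with
$$|U\triangle\overline W|\le nD_{v/n}(\beta)+1.\tag{12}$$

### 5.2 The Protocol

Let $\Sigma=\mathbb F_Q^{L+1}$ with $Q\ge N$, and fix distinct $a_1,\dots,a_N\in\mathbb F_Q$. A message consists of $k$ elements of $\mathbb F_Q^L$, so the rate is $\frac kN\cdot\frac L{L+1}$. For $z=(z_0,\dots,z_L)\in\Sigma$, write $z(\alpha)=\sum_jz_j\alpha^j$.

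> **Rnd 1: Alice → Bob, AWTP.** Alice sends independent uniform symbols $x_i=(\mu_i,r_i)$, with mask $\mu_i\in\mathbb F_Q$ and pad $r_i\in\mathbb F_Q^L$. With several invocations, all blocks are sent now.
>
> **Rnd 2: Alice → Bob, PD.** Alice sends a uniform $\alpha\in\mathbb F_Q$, the tags $x_1(\alpha),\dots,x_N(\alpha)$, and an independent uniform permutation $\sigma$ of $[N]$.
>
> **Rnd 3: Bob → Alice, PD.** Bob computes $\hat W=\{i:y_i(\alpha)\ne x_i(\alpha)\}$. From $\hat W$ and $\sigma$ he selects a set $U$ with $|U\setminus\hat W|\ge k$, by a rule given below. He sends a description of $U$ and the number $s=|U\setminus\hat W|-k$.
>
> **Rnd 4: Alice → Bob, PD.** Alice forms a polynomial $f$ with $s+k$ coefficients in $\mathbb F_Q^L$. The lowest $s$ coefficients are uniform, and the other $k$ are the message. She sends $f(a_i)+r_i$ for each $i\in U$.
>
> **Decoding.** Bob subtracts his received pads on $U\setminus\hat W$ and interpolates $f$.

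**Lemma 4.** *We always have $\hat W\subseteq\operatorname{supp}e$, and equality fails with probability at most $NL/Q$. Given Eve's view after Rnd 3, the pads that she has not read are independent and uniform. The protocol has $\delta\le NL/Q$, and $\epsilon$ is at most the supremum over Eve of*
$$\Pr\big[\,|U\setminus\hat W|-|U\cap R|<k\,\big].$$

The proof is in Appendix B. We call $|U\setminus\hat W|-|U\cap R|$ the *margin*.

**Theorem 4.** *For every $(\rho_r,\rho_w,\rho)$-AWTP channel and every $\beta\ge0$,*
$$\mathsf C^0(\beta)=\inf_wF_w(\beta),\qquad \mathsf C^0_{\rm multi}(\beta)=\inf_w\hat F_w(\beta),\qquad \mathsf C^{\rm stat}(\beta)\ge\inf_w\Phi_w(\beta).$$
*The last inequality is an equality when $\rho_r=\rho$.*

*Proof.* Theorems 1 and 2 give the upper bounds. For achievability, let $L\to\infty$ and $Q\ge LN^2$, so that $\delta\le1/N$. We may assume that the rate to be achieved is positive. It remains to give Bob's rules.

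*Perfect secrecy, one invocation.* Let $w=|\hat W|/N$. By Lemma 4, we always have $w\le\rho_w$ and $|R\cup\hat W|\le\rho N$. The choice $U=\emptyset$ has margin $0$. The choice $U=[N]$ has margin at least $N(1-w-\rho_r)$.

For any $U$,
$$|U\setminus\hat W|=N-|\hat W|-|[N]\setminus(U\cup\hat W)|,\qquad |U\cap R|\le|U\cap\hat W|+|R\setminus\hat W|.$$
Subtracting shows that the margin is at least
$$N-|R\cup\hat W|-\big|U\triangle([N]\setminus\hat W)\big|.$$
For the set in (12), this is at least $N(1-\rho-D_w(\beta))-1$.

Bob takes the choice with the best of these three guarantees. His margin is then at least $NF_w(\beta)-1$ *in every execution*. Thus $k=\lfloor N\inf_wF_w(\beta)\rfloor-1$ gives $\epsilon=0$. He sends $|\hat W|$, the choice made, an index into the covering family, and $s$. This takes $\beta N+o(N)$ bits.

*Perfect secrecy, several invocations.* Use $n^2$ blocks of length $n$, so $N=n^3$. Margins add over blocks. Consider the $\ell_v$ blocks that contain exactly $v$ positions of $\hat W$, and write
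$$\hat F_{v/n}(\beta)=\lambda F_{v/n}(b_1)+(1-\lambda)F_{v/n}(b_2),\qquad \lambda b_1+(1-\lambda)b_2\le\beta.$$
Bob applies the previous rule at feedback rate $b_1$ to $\lfloor\lambda\ell_v\rfloor$ of these blocks, and at rate $b_2$ to $\lfloor(1-\lambda)\ell_v\rfloor$ others. At most one block remains for each $v$, and he leaves it out of $U$.

The total margin is always at least $N\inf_w\hat F_w(\beta)-O(n^2)$, and we take $k$ accordingly. The feedback is at most $\beta N+o(N)$ bits.

*Statistical secrecy.* Fix a small $\xi>0$, and let $k=\lfloor N(\inf_w\Phi_w(\beta)-\xi)\rfloor$. For $w=|\hat W|/N$, let $(u_0,u_1)$ attain $\Phi_w(\beta)$. Bob takes the first set $U_0$ that Lemma 3 provides for $\sigma^{-1}(\hat W)$, and puts $U=\sigma(U_0)$. This again takes $\beta N+o(N)$ bits. For large $N$ we have $|U\setminus\hat W|\ge(1-\rho)u_0N-1\ge k$.

The permutation is independent of $(R,\hat W)$. Condition on $R$, $\hat W$ and $\sigma^{-1}(\hat W)$. Then $U\setminus\hat W$ is a uniform subset of $[N]\setminus\hat W$ of the prescribed size. At least $(1-\rho)N$ positions lie outside $R\cup\hat W$. By Hoeffding's inequality for sampling without replacement [25],
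$$|U\setminus(R\cup\hat W)|\ge N\big((1-\rho)u_0-\xi\big)$$
except with probability $e^{-\Omega(\xi^2N)}$. The margin is at least $|U\setminus(R\cup\hat W)|-|U\cap\hat W|$, and $|U\cap\hat W|\le wu_1N$. So the margin is at least $k$ outside that event, and $\epsilon\le e^{-\Omega(\xi^2N)}$. ∎

**Corollary 1.** *Let $\rho_r,\rho_w\ge1/2$ and $0\le\beta\le1$. Then*
$$\mathsf C^0(\beta)=\big(1-\rho-h^{-1}(1-\beta)\big)^+,\qquad \mathsf C^{\rm stat}(\beta)\ge(1-\rho)\,h^{-1}(\beta).$$
*In particular, $\mathsf C^0(\beta)>0$ if and only if $\beta>1-h(\rho)$, and $\mathsf C^0(\beta)=1-\rho$ only at $\beta=1$. The bound on $\mathsf C^{\rm stat}$ holds for all $\rho_r,\rho_w$.*

*Proof.* The distortion $D_w(\beta)$ is largest at $w=1/2$, and there $1-\rho_r-w\le0$. For the second claim take $u_1=0$ and $u_0=h^{-1}(\beta)$. Then $I_w(u_0,0)\le h(u_0)=\beta$ for every $w$. ∎

### 5.3 A Protocol with Minimum Feedback Size

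**Theorem 5.** *Fix $\mathcal A$, $\mathcal M$ and $\delta>0$. Over suitable arbitrarily large alphabets, there is a $(\delta,\delta)$-protocol with four message rounds and $K=\chi(\mathcal A)$. It has perfect secrecy if $\mathcal A$ is hereditary.*

*Proof.* Fix an optimal colouring of $\Gamma(\mathcal A)$. Take $L=2^N$ and $Q\ge\max\{|\mathcal M|,NL/\delta\}$, and regard $m$ as an element of $\mathbb F_Q$. Run Rnds 1 and 2.

Bob sends the colour of $\hat W$, or a fixed colour if $\hat W$ is not a vertex. For each vertex $W$ of that colour, Alice independently splits $m$ into uniform additive shares indexed by $\overline W$. She publishes the share with index $i$ after adding the coordinate of $r_i$ reserved for $W$. If $\hat W=\operatorname{supp}e$, Bob recovers $m$ from the sharing for $\hat W$.

Suppose that $(R,\hat W)\in\mathcal A$. No vertex $W$ of the announced colour has $\overline W\subseteq R$, since it would be adjacent to $\hat W$ or give a loop. So each sharing has a share hidden by an unread pad, and Eve learns nothing.

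By Lemma 4, the condition $(R,\hat W)\in\mathcal A$ fails with probability at most $\delta$. It never fails if $\mathcal A$ is hereditary. ∎

Theorems 3 and 5 identify $\chi(\mathcal A)$ as the least feedback size for which $\epsilon,\delta\to0$ is possible as $q\to\infty$.

## 6 Limited Feedback and SMT-PD

Consider SMT-PD with one-way wires, all with the same set of possible transcripts. Let $x_i$ be everything that Alice sends on wire $i$. Eve sees what is sent on a wire while she controls it. The structure is
$$\mathcal A_t=\{(R,W):|R\cup W|\le t\}.$$
For $t=\lfloor\rho N\rfloor$ this is the $(\rho,\rho,\rho)$-AWTP channel with a single budget.

The proofs in Section 4 do not depend on when the pieces of $x_i$ are sent. They therefore allow any number of uses of the wires. In particular, $\mathsf C^0$ and $\mathsf C^{\rm stat}$ are the optimal information rates of these protocols, with feedback measured in bits per wire.

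**Theorem 6.** *Consider SMT-PD with one-way wires and $t=\lfloor\rho N\rfloor$, where $1/2<\rho<1$ is fixed.*

1. *If $\epsilon=0$, $\delta\to0$ and $\log K\le\beta N$ for a constant $\beta<1-h(\rho)$, then $\log|\mathcal M|\le2N+O(1)$, whatever the alphabet.*
2. *For a one-bit message and $\epsilon=\delta=2^{-5N-5}$, the least possible value of $\log K$ is $N(1-h(\rho))+o(N)$.*

*Proof.* For part 1, take $w=1/2$ and $0<\xi<D_{1/2}(\beta)-(1-\rho)$ in the proof of Theorem 1. For large $N$, (8) gives $\kappa=0$ on the event in (9). So (10) holds with $k=0$.

For part 2, note that $\chi(\mathcal A_t)\le2^N$. Theorems 3 and 5 then show that the least $K$ is exactly $\chi(\mathcal A_t)$. Two sets of equal size are adjacent precisely when $|W\setminus W'|\ge N-t$.

Kleitman's theorem [20] states that a family of subsets of $[N]$ with Hamming diameter at most $2r<N$ has at most $\sum_{i\le r}\binom Ni$ members. Apply it with $r=N-t-1$ to the sets of size $\lfloor N/2\rfloor$ in one colour class. This gives
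$$\log\chi(\mathcal A_t)\ge N(1-h(\rho))-o(N).$$

Conversely, fix $\beta>1-h(\rho)$, and colour $W$ by its size and by the set $U$ in (12). For large $N$, sets of one colour are at distance less than $2(N-t)$, so the colouring is proper. It has $2^{N(\beta+o(1))}$ colours. ∎

For $t=N-1$, the graph $\Gamma(\mathcal A_t)$ is complete on $2^N-1$ vertices. So, for small enough leakage and error, Bob needs a separate reply for every possible set of altered wires.

Much of this cost comes from Eve's freedom to read a wire without altering it. The restricted channel as defined in [4] removes that freedom.

**Corollary 2.** *Fix $N/2\le t<N$. Suppose that Eve reads exactly $t$ symbols and adds a nonzero error to precisely those symbols. Protocols with $|\mathcal M|\ge2$, feedback size $K$, $q\to\infty$ and $\epsilon,\delta\to0$ exist if and only if $K\ge2t-N+2$.*

*Proof.* Here $W$ and $W'$ are adjacent exactly when $\overline W$ and $\overline{W'}$ are disjoint. The conflict graph is therefore the Kneser graph on the $(N-t)$-subsets of $[N]$. Lovász [26] proved that the Kneser graph on the $r$-subsets of $[N]$ has chromatic number $N-2r+2$ when $N\ge2r$. Apply Theorems 3 and 5. ∎

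**Comparison with known results.** Table 1 considers one-way wires, $\rho>1/2$ and large alphabets. The rates in the last two rows are optimal for any number of rounds.

*Table 1. Feedback and information rate, for $0\le\beta\le1$.*

| Protocol | Secrecy | Message rounds | Bits sent by Bob | Information rate |
|---|---|---|---|---|
| Wang and Safavi-Naini [4] | perfect | 3 | $\Omega(N\log N)$ | $1-\rho$ |
| This work | perfect | 4 | $\beta N+o(N)$ | $(1-\rho-h^{-1}(1-\beta))^+$ |
| This work | statistical | 4 | $\beta N+o(N)$ | $\inf_w\Phi_w(\beta)$ |

## 7 Conclusion

We determined the large-alphabet tradeoff between Bob's public communication and the perfect secrecy rate, and the statistical tradeoff when $\rho_r=\rho$. For fixed length and vanishing leakage and error, we identified the minimum feedback size with a chromatic number.

Three questions remain open. The first is the statistical capacity when $\rho_r<\rho$, where our coupling does not apply. The second is the tradeoff with only three message rounds, where Bob must speak before he receives Alice's tags. The third is whether a single bit, sent over one-way wires with $\rho>1/2$, perfect secrecy and constant error, needs $\Omega(N)$ bits of feedback. Theorem 6 covers only long messages or exponentially small error.

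## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 1

Each symbol, or piece of a symbol, on $W$ receives a fresh uniform error. We may therefore sample $y_W$ in advance, uniformly and independently of $\omega$ and of Bob's coins $r_B$.

Fix $\omega$ and $j$. By induction on the messages, $J=j$ holds exactly when Bob sends $j$ on being fed $y_W$, the symbols $x_{\overline W}(\omega,j)$, and Alice's messages in $\tau(\omega,j)$. This is an event concerning $(y_W,r_B)$. It depends on $(\omega,j)$ only through $(x_{\overline W},\tau)$. Let $g_W$ be its probability. This proves part 1.

Given $V$, the pair $(y_W,r_B)$ has its original law conditioned on that event. Bob's output is a function of this pair and $(x_{\overline W},\tau)$. So it is independent of $M$ given $(x_{\overline W},\tau)$. The maximum a posteriori estimate $\phi_W$ of $M$ from $(x_{\overline W},\tau)$ is then at least as accurate as Bob. ∎

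### A.2 Proof of Lemma 2

For $S\subseteq[N]$, let $\mathcal L_S$ be the list of all values $\phi_T(z,\tau)$, where

- $T\subseteq[N]$ satisfies $|\overline T\setminus S|\le k$, and
- $z\in\Sigma^{\overline T}$ agrees with $x$ on $\overline T\cap S$.

This list is a function of $(x_S,\tau)$, and it has at most $2^Nq^k$ entries.

Let $(S,W_0)\in\mathcal A$. The adversary $\mathsf{Adv}(S,W_0)$ can compute $\mathcal L_S$. By secrecy, the probability that $m\in\mathcal L_S$ when $m$ is sent is at most $\epsilon$ plus its probability when a fixed message $m_0$ is sent. Averaging over $m$ gives, against this adversary,
$$\Pr[M\in\mathcal L_S]\le\epsilon+2^Nq^k/|\mathcal M|.\tag{13}$$

By Lemma 1, $\phi_W(x_{\overline W},\tau)=M$ except with probability $\delta+\eta$. When this equality holds, $|\overline W\setminus S|\le k$ implies $M\in\mathcal L_S$.

For (3), take $S=R'$. Given $(R',W')$, the view $V$ is distributed as in a run against $\mathsf{Adv}(R',W')$. This pair lies in $\mathcal A$ except with probability $\eta$, so (13) gives (3).

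For (4), fix $S$. Given $W'=W_0$, Lemma 1 shows that $V$ is distributed as in a run against $\mathsf{Adv}(S,W_0)$. With $\epsilon=0$, (13) gives
$$\Pr[(S,W')\in\mathcal A,\ M\in\mathcal L_S]\le2^Nq^k/|\mathcal M|.$$
A union bound over the $2^N$ sets $S$ proves (4). ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Lemma 3

Let $k_0=\lfloor u_0(n-v)\rfloor$ and $k_1=\lfloor u_1v\rfloor$. A uniform set of size $k_0+k_1$ is suitable for a given $W$ with probability
$$p=\binom{n-v}{k_0}\binom v{k_1}\Big/\binom n{k_0+k_1}\ge2^{-n(I_{v/n}(u_0,u_1)+o(1))}.$$
The inequality follows from the entropy estimates for binomial coefficients and uniform continuity of $I$. Choose $\lceil n/p\rceil$ such sets independently. The probability that some $W$ has no suitable set is at most $2^ne^{-n}<1$. ∎

### B.2 Proof of Lemma 4

By linearity, $\hat W=\{i:e_i(\alpha)\ne0\}$, so $\hat W\subseteq\operatorname{supp}e$. Eve fixes $e$ before $\alpha$ is drawn, and a nonzero polynomial of degree at most $L$ has at most $L$ roots. Hence $\hat W=\operatorname{supp}e$ except with probability $NL/Q$. In that case Bob has $s+k$ correct evaluations of $f$ and recovers the message.

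The symbols are independent and uniform. So, given Eve's coins and her adaptive reads, the unread symbols remain independent and uniform. For each fixed $\alpha$, the map $x_i\mapsto(r_i,x_i(\alpha))$ is a bijection. The tags therefore leave the unread pads independent and uniform. Bob's reply is a function of $(e,\alpha,\sigma)$, which Eve already knows, and so it reveals nothing further.

Eve's view after Rnd 3 is independent of the message, and it determines the margin. Fix a view with margin at least $k$, so that $|U\cap R|\le s$. The values $f(a_i)$ for $i\in U\cap R$ are independent and uniform, because of the $s$ random low-order coefficients. Every other value sent in Rnd 4 is hidden by an unread pad. Thus Rnd 4 is uniform for every message. Views for two messages can differ in distribution only on the event that the margin is below $k$, which gives the bound on $\epsilon$. ∎
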